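\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Universality of doping design for QDD]{Universality of doping design for the stationary quantum drift-diffusion model and the breakdown of the semi-classical limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

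\begin{abstract}
We ask which current-voltage characteristics can be produced by doping in the stationary quantum drift-diffusion (QDD) model. In one space dimension, and for every positive scaled Planck constant $\e$, any continuous relation $U=f(J)$ with $Jf(J)\ge0$ can be approximated. Any finite set of dissipative operating points with distinct currents is attained exactly. In particular, there are devices with arbitrarily many steady states, or with an arbitrarily large rectification ratio, at any prescribed nonzero bias. Classical characteristics, in contrast, are monotone and lie between two Shockley curves. Hence the minimal cost of the unregularized current tracking problem does not converge to the classical one in general. Under a bound $|C|\le K$ on the doping, the transition from the classical to the universal regime occurs at $K\sim\e^{-2}$, up to logarithmic factors. The proof rests on a cascade of quantum wells whose occupations iterate the Ricker map.
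\end{abstract}

\maketitle

\section{Introduction}

A semiconductor device is specified by its current-voltage characteristic, and the designer shapes this characteristic through the doping profile. Typical goals are a large current in one operating state and a small one in another, a region of negative differential resistance, or several states at the same voltage. Before optimizing, one would like to know which of these goals can be met at all.

The design task was posed as an optimal control problem for the classical drift-diffusion equations in \cite{HP,BP}. For small devices one adds the Bohm potential $\e^2\Delta\sqrt n/\sqrt n$ and obtains the quantum drift-diffusion model \cite{AI}. Ben Abdallah and Unterreiter \cite{BU} proved the existence of its steady states and their convergence as $\e\to0$ for a fixed doping. Its optimal control was studied in \cite{UV}.

Less is known about the characteristics themselves. Those of the one-dimensional classical model were analysed by Alabau \cite{Ala}. For the quantum model, Pinnau and Unterreiter \cite{PU} proved uniqueness at small bias and found negative differential resistance numerically. J\"ungel \cite{Jue} derived non-monotone characteristics for two reduced quantum hydrodynamic models, where convection also plays a role. We know of no earlier proof of non-monotonicity or non-uniqueness for the one-dimensional unipolar QDD system.

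Our starting point is the work of Pinnau, Rau, Schneider and Tse \cite{PRST} on the semi-classical limit of the design problem. They study the $\Gamma$--convergence of cost functionals with a fixed coercive penalty on the doping, treat current tracking numerically, and conclude that for small $\e$ it is adequate to optimize the classical model. This leaves open whether the two models admit the same designs, or whether they agree because of the penalty.

We show that their design capabilities are entirely different. The classical model obeys bounds that no doping can overcome. In the quantum model, for every $\e>0$, the voltage can be made to follow any continuous function of the current that has the sign required by dissipation (Theorem~\ref{thm:A}). We also locate the doping level, $\e^{-2}$ up to logarithms, at which the classical model ceases to predict the optimal cost (Theorem~\ref{thm:B}).

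The mechanism is as follows. In a well much thinner than $\e$, the Bohm potential freezes the shape of the density, and only its amplitude can respond to the bias. A well with a heavy head and a long light tail therefore acts as a dipole layer whose strength is proportional to its occupation. If wells of rapidly decreasing mass are placed in a row, each one controls the next without feedback, and the relative occupations obey $t_{k+1}=t_ke^{\kappa_k(1-t_k)}$. This is Ricker's map from population dynamics \cite{Ric}. Three iterations turn the voltage across a small resistor into a resistance that is sharply peaked at a chosen current, and such elements can be added in series. Related ideas occur in physics. The finite width of a well is known to contribute to its measured compressibility \cite{EPW}, and internal voltage amplification was proposed in \cite{SD}, with ferroelectrics, as a way past the Boltzmann limit of transistors.

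Section~\ref{sec:state} introduces the state system and the classical restrictions. The design problem and the main theorems are stated in Section~\ref{sec:opt}, and the theorems are proved in Sections~\ref{sec:design} and~\ref{sec:min}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. Two longer proofs are given in the appendices.

\section{State System}\label{sec:state}

\begin{assumption}
The device occupies $(0,1)$. The Debye length $\lambda>0$ and the contact densities $n_D(0),n_D(1)>0$ are fixed, and $\e\in[0,1]$. The admissible doping profiles are
\[
\CC:=\{C\in H^1(0,1)\;|\;C=n_D\text{ on }\{0,1\}\}.
\]
\end{assumption}

The upper bound $1$ for $\e$ can be replaced by any other number. We consider the unipolar isothermal equations
\begin{subequations}\label{QDD}
\begin{align}
-\e^2\rho''+\rho\,(\log\rho^2+V-S)&=0,\label{QDDa}\\
-\lambda^2V''&=\rho^2-C,\label{QDDb}\\
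\rho^2S'&=J,\label{QDDc}
\end{align}
with Ohmic contacts,
\begin{gather}
\rho^2=n_D,\quad V=S-\log n_D\quad\text{on }\{0,1\},\label{QDDd}\\
S(0)=0,\qquad S(1)=U.
\end{gather}
\end{subequations}
Here $n=\rho^2>0$ is the electron density, $V$ the electrostatic potential and $S$ the quasi-Fermi potential. The constants $U$ and $J$ are the applied voltage and the current. The case $\e=0$ is the classical model. We call a solution a \emph{state} and define the \emph{characteristic}
\[
\Sigma_\e(C):=\{(U,J)\in\rr^2\;|\;\eqref{QDD}\text{ has a solution}\}.
\]
In every state $S$ is monotone and $U=J\int_0^1n^{-1}dx$. Thus $UJ>0$ unless $U=J=0$.

We write $\|\cdot\|$ for the supremum norm, $X$ for the space of continuous functions on $[0,1]$, and
\[
L_\e:=1+|\log\e|,\qquad u:=\log n,\qquad Q:=u+V-S.
\]
So $Q$ is the Bohm potential, and $Q=0$ if $\e=0$. The letter $c$ denotes positive constants independent of $\e$.

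\subsection{Preliminary results}
Equation \eqref{QDDa} is equivalent to
\[
\LL u:=u-\e^2\big(\tfrac12u''+\tfrac14|u'|^2\big)=S-V.
\]
If $\LL u_1\le\LL u_2$ in $(0,1)$ and $u_1\le u_2$ at the contacts, then $u_1\le u_2$. Indeed, at an interior maximum of $u_1-u_2$ we have $\LL u_1-\LL u_2\ge u_1-u_2$. We refer to this as the comparison principle.

The first lemma is essentially known (cf.~\cite{BU}). We prove the form we need.

\begin{lemma}\label{lem:sub}
For $C,S\in X$, the equations \eqref{QDDa}, \eqref{QDDb}, \eqref{QDDd} have a unique solution. The map $(C,S)\mapsto(u,V)$ is continuous on $X^2$ and bounded on bounded sets. Moreover, a state exists for every $C\in\CC$ and $U\in\rr$.
\end{lemma}

\begin{proof}
Any solution of \eqref{QDDb}, \eqref{QDDd} satisfies $V\ge-A$, with $A$ depending only on bounds for the data. Let $\tilde V\in X$ satisfy this inequality and the boundary condition for $V$. By sub- and supersolutions, \eqref{QDDa} with potential $\tilde V$ has a solution with $\min(S-\tilde V)\le u\le\max(S-\tilde V)$. By comparison it is unique and depends continuously on $\tilde V$. Since $u\le\|S\|+A$, solving \eqref{QDDb} gives a new potential $V\ge-A$ in a compact subset of $X$. Schauder's theorem yields a solution, together with the bounds.

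For two solutions, multiply the difference of the equations $\LL u_i=S-V_i$ by $n_1-n_2$ and integrate:
\[
\int_0^1\frac{\e^2}4(n_1+n_2)|u_1'-u_2'|^2+(n_1-n_2)(u_1-u_2)+\lambda^2|V_1'-V_2'|^2\,dx=0.
\]
This proves uniqueness, and continuity follows by compactness. Consequently
\begin{equation}\label{Z}
Z[C,S](x):=\int_0^xe^{-u}\,dy
\end{equation}
defines a continuous compact map $X^2\to X$. By Schauder's theorem, $S\mapsto UZ/Z(1)$ has a fixed point with $\|S\|\le|U|$, and this is a state.
\end{proof}

The next lemma compares currents, with constants that do not depend on the doping.

\begin{lemma}\label{lem:comp}
Consider two states with the same doping and possibly different values of $\e$, and let $\beta:=\|Q_1-Q_2\|$. If $J_1>e^{2\beta}J_2>0$, then $U_1>U_2$.
\end{lemma}

\begin{proof}
Set $s=S_1-S_2$, $v=V_1-V_2$ and $g=s-v$. Then $g$ vanishes at the contacts and $|\log(n_1/n_2)-g|\le\beta$. Hence $s'=J_1/n_1-J_2/n_2$ is positive on a neighbourhood of $\{g\le\beta\}$.

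Let $(y,z)$ be a component of $\{g>\beta\}$, so that $g(y)=g(z)=\beta$. There $n_1>n_2$, and $v$ is concave. For $x<z$ close to $z$ we have
\[
v(z)-v(x)=s(z)-s(x)+g(x)-g(z)>0.
\]
Concavity gives $v(z)>v(y)$, and so $\int_y^zs'\,dx=v(z)-v(y)>0$. Summing over the components and their complement, we obtain $U_1-U_2=\int_0^1s'\,dx>0$.
\end{proof}

Negative currents are reduced to positive ones by the reflection $x\mapsto1-x$. In particular, the classical current is a single-valued nondecreasing function $J^0(U;C)$ of the voltage (cf.~\cite{Ala}). It is also confined between two ideal diode curves \cite{Sho}. This is a form of the familiar Boltzmann limit, and we claim no novelty for it.

\begin{proposition}\label{prop:shockley}
Let $\e=0$. For each doping there is $G>0$ such that every state satisfies
\[
G\,(1-e^{-|U|})\le|J|\le G\,(e^{|U|}-1).
\]
The same holds for bounded weak solutions on a bounded Lipschitz domain in $\rr^d$, $d\le3$, with two separated Ohmic contacts and an otherwise insulating boundary.
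\end{proposition}

\begin{proof}
Let $a$ and $V_a$ be the density and the potential at $U=0$, and set $v=V-V_a$. Then $-\lambda^2\Delta v=a(e^{S-v}-1)$, and $v=S$ on the contacts. By the maximum principle, first $S$ and then $v$ lies between $0$ and $U$. Since $\operatorname{div}(ae^{-v}\nabla e^S)=0$, we have $J=(e^U-1)\cond(ae^{-v})$. Here $\cond(b)$ is the minimum of $\int b|\nabla\varphi|^2dx$ over all $\varphi$ equal to $0$ on the first contact and to $1$ on the second. As $\cond$ is monotone and homogeneous, the claim follows with $G=\cond(a)$.
\end{proof}

\section{Optimization Problem}\label{sec:opt}

We track the current as in \cite{BP,HP,PRST}, but at several operating points at once.

\begin{assumption}\label{ass:targets}
The targets $(U_i,J_i)$, $i=1,\dots,m$, satisfy $U_iJ_i>0$, and the currents $J_i$ are pairwise distinct. The voltages need not be distinct.
\end{assumption}

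\begin{problem}\label{prob}
Let $C_{\rm ref}\in\CC$, $K\in(0,\infty]$ and $\gamma\ge0$. Minimize
\[
\sum_{i=1}^m|\tilde J_i-J_i|^2+\gamma\,\|(C-C_{\rm ref})'\|_{L^2}^2
\]
over $C\in\CC$ and $\tilde J\in\rr^m$, subject to $\|C\|\le K$ and $(U_i,\tilde J_i)\in\Sigma_\e(C)$ for all $i$.
\end{problem}

We denote the infimum by $j(\e,K,\gamma)$. The number $j_0:=j(0,\infty,0)$ is the best tracking error of classical devices. It is positive whenever the targets violate monotonicity or Proposition~\ref{prop:shockley}. Our main result says that the quantum model has no such obstruction.

\begin{theorem}[Universality]\label{thm:A}
Let $\e\in(0,1]$.
\begin{enumerate}
\item[\em (i)] Let $f\colon\rr\to\rr$ be bounded and continuous with $Jf(J)\ge0$, let $\delta>0$ and $R>\|f\|+\delta$. There is a smooth $C_\e\in\CC$ such that
\[
|U-f(J)|\le\delta\qquad\text{for all }(U,J)\in\Sigma_\e(C_\e)\cap[-R,R]^2,
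\]
and every $J\in[-R,R]$ occurs in such a pair.
\item[\em (ii)] Under Assumption~\ref{ass:targets} there is a smooth $C_\e\in\CC$ such that $(U_i,J_i)\in\Sigma_\e(C_\e)$ for $i=1,\dots,m$.
\end{enumerate}
In both cases the profiles can be chosen so that, with $c$ independent of $\e$,
\begin{equation}\label{cost}
\|C_\e\|\le c\,\e^{-2}L_\e^2,\qquad\|C_\e'\|_{L^2}^2\le c\,\e^{-5}L_\e^4.
\end{equation}
\end{theorem}

Thus $j(\e,\infty,0)=0$ for all $\e>0$, and the minimum is attained. If $j_0>0$, the unregularized minima do not converge to the classical value. The second theorem shows how much doping is needed for this to happen.

\begin{theorem}[Threshold for the semi-classical limit]\label{thm:B}
Let Assumption~\ref{ass:targets} hold, and let $K_\e\to\infty$ and $\gamma_\e\to0$ as $\e\to0$. The values $K_\e=\infty$ and $\gamma_\e=0$ are allowed.
\begin{enumerate}
\item[\em (i)] If $K_\e\,\e^2L_\e\to0$ or $\gamma_\e\,\e^{-4}L_\e^{-2}\to\infty$, then $j(\e,K_\e,\gamma_\e)\to j_0$.
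\item[\em (ii)] If $K_\e\,\e^2L_\e^{-2}\to\infty$ and $\gamma_\e\,\e^{-5}L_\e^4\to0$, then $j(\e,K_\e,\gamma_\e)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:gap}
For the pure bound $K_\e=\e^{-\alpha}$, $\gamma_\e=0$, the critical exponent is exactly $\alpha=2$. In physical units, $\e^2K/\lambda^2$ is proportional to $(\hbar\omega_p/k_BT)^2$, where $\omega_p$ is the plasma frequency at the maximal doping. For the pure penalty $\gamma_\e=\e^\alpha$, $K_\e=\infty$, the limit is $j_0$ if $0<\alpha<4$ and $0$ if $\alpha>5$. We do not settle the range $4\le\alpha\le5$.
\end{remark}

\section{Design of Quantum Characteristics}\label{sec:design}

We first solve the design problem for a finite-dimensional model and then realize that model by doping.

\begin{definition}
A \emph{cascade} of length $p\in\{0,\dots,4\}$ consists of strengths $\kappa_0,\dots,\kappa_p>0$ and resistances $r_0,\dots,r_{p-1}\ge0$. It \emph{carries the current $J$ at the voltage $s_0+\dots+s_{p-1}$} if, with $w_0=0$,
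\begin{subequations}\label{casc}
\begin{align}
w_{k+1}&=w_k-\kappa_k(e^{w_k}-1)+s_k,\label{casca}\\
s_k&=J\,r_k\,e^{-(w_k+w_{k+1})/2}\label{cascb}
\end{align}
\end{subequations}
for $0\le k<p$. A \emph{circuit} is a finite list of cascades. A pair $(U,J)$ is an \emph{operating point} of the circuit if $U$ is a sum of voltages at which the individual cascades carry $J$.
\end{definition}

Here $e^{w_k}$ stands for the occupation of the $k$-th well relative to equilibrium, and $s_k$ for the drop of $S$ across the following barrier. All $s_k$ have the sign of $J$ or vanish, so $|s_k|\le|U|$ at an operating point.

Let $\Theta\subset\rr^m$ be compact. By a \emph{family of circuits} we mean a circuit with fixed strengths whose resistances depend continuously on $\theta\in\Theta$ and have a positive sum. The following proposition is proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:real}
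Let a family of circuits and $R,\delta>0$ be given. There are smooth profiles $C_{\e,\theta}\in\CC$, for $\e\in(0,1]$ and $\theta\in\Theta$, with the following properties.
\begin{enumerate}
\item[\em (i)] The map $\theta\mapsto C_{\e,\theta}\in X$ is continuous, and \eqref{cost} holds uniformly in $\theta$.
\item[\em (ii)] If $(U,J)\in\Sigma_\e(C_{\e,\theta})$ and $|U|\le R$, then for some $\theta^*\in\Theta$ the circuit has an operating point $(U^*,J^*)$ with
\[
|U^*|\le R,\qquad|U-U^*|+|J-J^*|+|\theta-\theta^*|\le\delta.
\]
\end{enumerate}
\end{proposition}

Circuits can produce any current-dependent resistance.

\begin{lemma}\label{lem:approx}
Let $\sigma\colon\rr\times\Theta\to[0,\infty)$ be continuous and $R,\delta>0$. There is a family of circuits all of whose operating points in $[-R,R]^2$ satisfy $|U-J\sigma(J,\theta)|\le\delta$.
\end{lemma}

\begin{proof}
The function $g(y)=\exp(-y-e^{-y})$ is positive and has its only maximum at $y=0$. For $T>0$ let
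\[
\phi(y):=\frac{e^{Tg(y)}}{N_T\,g(y)},\qquad|y|\le2R+1,
\]
where $N_T$ normalizes the integral over this interval to one. As $T\to\infty$, the mass of $\phi$ concentrates at $0$. We may therefore fix $T$ such that
\begin{equation}\label{conv}
\Big|\int_{-R-1}^{R+1}\sigma(\xi,\theta)\,\phi(J-\xi)\,d\xi-\sigma(J,\theta)\Big|\le\frac\delta{2R}\qquad\text{for }|J|\le R,\ \theta\in\Theta.
\end{equation}
Divide $[-R-1,R+1]$ into intervals of length $h$. For each midpoint $\xi$, put $d_\xi=\exp(e^\xi-\xi)$ and take the cascade of length $4$ with
\begin{gather*}
\kappa_0=\kappa_4=1,\qquad\kappa_1=h^{-2},\qquad\kappa_2=e^\xi,\qquad\kappa_3=2T/d_\xi,\\
r_0=h^2,\qquad r_1=r_2=0,\qquad r_3=h\,\sigma(\xi,\theta)\,d_\xi\,e^{\kappa_3/2}/N_T.
\end{gather*}
Consider an operating point in $[-R,R]^2$ of the resulting circuit. The error terms below are uniform in $\xi$, $\theta$ and the operating point as $h\to0$.

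We have $w_1=s_0$ and $s_0e^{s_0/2}=h^2J$. Since $|s_0|\le R$, this forces $s_0=h^2J+O(h^4)$. As $s_1=s_2=0$, equation \eqref{casca} gives $w_2=-J+O(h^2)$, and then
\[
e^{w_3}=\exp\big(-J-e^\xi(e^{-J}-1)+O(h^2)\big)=d_\xi\,g(J-\xi)\,\big(1+O(h^2)\big).
\]
Eliminating $w_4$ from \eqref{casc}, we find
\[
s_3e^{s_3/2}=Jr_3\exp\Big(-w_3+\frac{\kappa_3}2(e^{w_3}-1)\Big)=hJ\sigma(\xi,\theta)\,\phi(J-\xi)\,\big(1+O(h^2)\big).
\]
Since $|s_3|\le R$, it follows that $s_3=O(h)$. The voltage of this cascade is therefore $hJ\sigma(\xi,\theta)\phi(J-\xi)+O(h^2)$. Hence, up to $O(h)$, the total voltage $U$ is $J$ times a Riemann sum for the integral in \eqref{conv}. The claim follows for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\sigma\ge0$ be continuous on $\rr\times\Theta$, and suppose that $R>\sup|J\sigma(J,\theta)|+\delta$. Apply Lemma~\ref{lem:approx} with $R+1$ and $\delta/2$, and then Proposition~\ref{prop:real} with a sufficiently small tolerance. By the uniform continuity of $J\sigma$ on compact sets, we obtain profiles satisfying \eqref{cost} and
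\begin{equation}\label{near}
|U-J\sigma(J,\theta)|\le\delta\qquad\text{for all }(U,J)\in\Sigma_\e(C_{\e,\theta})\cap[-R,R]^2.
\end{equation}

Next we construct states with a prescribed current $J\in[-R,R]$. Let $\Pi_I$ be the projection of $\rr$ onto an interval $I$. On $\mathcal B=\{S\in X\,|\,\|S\|\le R\}$ define
\[
\mathcal T_{J,\theta}S:=\Pi_{[-R,R]}\big(JZ(1)\big)\,\frac{Z}{Z(1)},\qquad Z=Z[C_{\e,\theta},S],
\]
with $Z$ from \eqref{Z}. This map takes values in $\mathcal B$, and it is continuous and compact as a function of $(S,\theta)$. A fixed point $S$ is a state with voltage $U=S(1)\in[-R,R]$ and with a current $U/Z(1)$ between $0$ and $J$. So \eqref{near} applies to this state and gives $|U|<R$. The projection is therefore inactive, and the current equals $J$.

(i) Let $\Theta$ be a point and $\sigma(J)=Jf(J)/(J^2+\tau)$ with $\tau>0$. Then $|J\sigma|\le|f|$. Since $f(0)=0$, we have $\|J\sigma-f\|\le\delta/2$ for small $\tau$. Now \eqref{near} with $\delta/2$ gives the estimate, and Schauder's theorem for $\mathcal T_{J,\theta}$ gives a state for each $J\in[-R,R]$.

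(ii) Choose continuous, compactly supported $\sigma_i\ge0$ with $\sigma_i(J_i)=U_i/J_i$ and $\sigma_i(J_l)=0$ for $l\ne i$. Let $\Theta=[0,2]^m$ and $\sigma=\sum_i\theta_i\sigma_i$. Take $\delta<\min_i|U_i|$ and $R\ge\max_i|J_i|$ as large as required above. By Schauder's theorem, the map
\[
(S_i,\theta_i)_{i=1}^m\mapsto\Big(\mathcal T_{J_i,\theta}S_i,\ \Pi_{[0,2]}\big(\theta_i+1-S_i(1)/U_i\big)\Big)_{i=1}^m
\]
has a fixed point in $(\mathcal B\times[0,2])^m$. Each $S_i$ is a state for the same doping $C_{\e,\theta}$, with current $J_i$. By \eqref{near}, $|S_i(1)-\theta_iU_i|\le\delta<|U_i|$. Hence the argument of $\Pi_{[0,2]}$ lies in $(0,2)$, and the fixed point equation for $\theta_i$ reads $S_i(1)=U_i$.
\end{proof}

\section{Convergence of Minima}\label{sec:min}

Below the threshold we need a semi-classical estimate that covers all states and is uniform over growing sets of doping profiles. Its proof is given in Appendix~\ref{app:B}.

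\begin{lemma}\label{lem:unif}
For each $R>0$ there are $c,\omega_0>0$ with the following property. Let $\e\in(0,1]$, $K\ge1$ and $\omega:=\e\sqrt{KL_\e}\le\omega_0$. If $C\in\CC$, $\|C\|\le K$, $(U,J)\in\Sigma_\e(C)$ and $|U|\le R$, then
\[
|J-J^0(U;C)|\le c\,(\omega|J|+\e).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Part (ii) follows by inserting the profiles of Theorem~\ref{thm:A}(ii) into Problem~\ref{prob} and using \eqref{cost}.

For (i), fix $C\in\CC$. It is admissible for small $\e$, states at the voltages $U_i$ exist by Lemma~\ref{lem:sub}, and their currents tend to $J^0(U_i;C)$ by Lemma~\ref{lem:unif}. Since $\gamma_\e\to0$ and $C$ was arbitrary, $\limsup j(\e,K_\e,\gamma_\e)\le j_0$.

Conversely, let $(C_\e,\tilde J^\e)$ be admissible with cost at most $j(\e,K_\e,\gamma_\e)+\e$. These costs are bounded. Thus the $\tilde J^\e$ are bounded and $\|C_\e\|\le\min\{K_\e,c\gamma_\e^{-1/2}\}$. Under either hypothesis, $\e^2L_\e\|C_\e\|\to0$. Lemma~\ref{lem:unif} then gives
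\[
\sum_i|\tilde J^\e_i-J_i|^2=\sum_i|J^0(U_i;C_\e)-J_i|^2+o(1)\ge j_0+o(1).\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

In the following examples $\e\in(0,1]$ and $\lambda>0$ are arbitrary.

\begin{example}[Rectification]\label{ex:rect}
Let $U>0$ and $0<\tau<e^{-U}$. By Theorem~\ref{thm:A}(ii), some quantum device carries the current $1$ at the voltage $U$ and the current $-\tau$ at $-U$. Proposition~\ref{prop:shockley} limits the classical rectification ratio to $e^U$. For these two targets we therefore have
\[
j(\e,\infty,0)=0,\qquad j_0\ge\frac{(1-\tau e^U)^2}{1+e^{2U}}>0.
\]
The same gap occurs in dimensions two and three, on a cylinder of unit cross-section with contacts at its ends and an insulating side. Indeed, our states solve the equations there, while the classical bound holds for all dopings, including those that vary across the cylinder.
\end{example}

\begin{example}[Multiple states]
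For any $U>0$ and $m\in\mathbb N$, the targets $(U,1),\dots,(U,m)$ give a smooth doping with at least $m$ states at the voltage $U$. So the small-bias uniqueness of \cite{PU} holds on no voltage range independent of the doping. The classical model has a single current for the same device.
\end{example}

\begin{example}[Negative differential resistance]
A non-monotone $f$ in Theorem~\ref{thm:A}(i) gives an S-shaped characteristic. An N-shaped one arises from a single cascade of length one, whose operating points are $J=Ue^{U/2}/r_0$. Let $R>2$. By Proposition~\ref{prop:real}, there is a doping for which all states with $|U|\le R$ lie as close to this curve as we wish. Along the curve, $r_0|J|$ rises to $2/e$ at $U=-2$ and falls to $Re^{-R/2}$ at $U=-R$. Hence the peak-to-valley ratio can be arbitrarily large.
\end{example}

\section{Conclusions}\label{sec:con}

Up to an arbitrarily small error, dissipation is the only restriction on the operating points that can be designed in the QDD model. For current tracking in one dimension, the classical model predicts the optimal cost while the doping stays below the scale $\e^{-2}$, and in general fails to do so above it. A bound or penalty on the doping thus decides which of two different limit problems is being solved.

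These are statements about the model. Our profiles have very large contrasts and vary on lengths below $\e$, where the QDD equations need not describe a real device. The dynamical stability of the constructed states, general contact geometries and the gap in Remark~\ref{rem:gap} remain open.

\appendix

\section{}\label{app:A}

We prove Proposition~\ref{prop:real} by prescribing the equilibrium density. Let $a>0$ be smooth and equal to the constants $n_D(0)$, $n_D(1)$ near the respective contacts. Set
\begin{equation}\label{Ca}
V_a:=\e^2\frac{(\sqrt a)''}{\sqrt a}-\log a,\qquad C:=a+\lambda^2V_a''\in\CC.
\end{equation}
With $\rho=\sqrt a\,\psi$, $\psi=e^{w/2}$ and $V=V_a+v$, the equations \eqref{QDDa}, \eqref{QDDb}, \eqref{QDDd} become
\begin{equation}\label{rel}
\begin{gathered}
F'=a\psi\,(w+v-S),\qquad F:=\e^2a\psi',\qquad-\lambda^2v''=a(e^w-1),\\
w=0,\quad v=S\quad\text{on }\{0,1\},
\end{gathered}
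\end{equation}
and \eqref{QDDc} becomes $S'=Je^{-w}/a$. For $S=0$ the solution of \eqref{rel} is $w=v=0$. In general, the maximum principle gives
\begin{equation}\label{maxw}
\min(S-v)\le w\le\max(S-v).
\end{equation}
For an interval $I$ we call $\mass I:=\int_Ia\,dx$ its mass and $\res I:=\int_Ia^{-1}dx$ its resistance.

\subsection*{The background}
Let $A$ be an upper bound for $\sum_{k=0}^p\kappa_k|e^{w_k}-1|$ over all cascades of the circuit and all solutions of \eqref{casca} with $w_0=0$ and $|s_k|\le2R$. Let $r_*>0$ be the minimum over $\Theta$ of the sum of all resistances. Put
\[
B:=2R+A+e^{2R+A+1},\qquad\bar J:=Re^{B+1}/r_*.
\]
Choose a smooth $a_*>0$, equal to $n_D$ near the contacts, with
\begin{equation}\label{lead}
\bar Je^{B+1}\int_0^1a_*^{-1}dx<\delta/2.
\end{equation}
Then choose points $0<x_1<\dots<x_N<1$, at least as many as there are cascades, such that each interval $I$ of the resulting partition satisfies
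\begin{equation}\label{short}
|I|\int_Ia_*\,dx<\lambda^2.
\end{equation}
After a small modification, $a_*$ is constant near each $x_j$. We add cascades of length $0$, with $\kappa_0=1$, until there is one cascade for each $x_j$. This changes neither $A$ nor the operating points.

\subsection*{The stacks}
Let $\eta>0$ be small. Immediately to the right of $x_j$, we replace $a_*$ by a \emph{stack} representing the $j$-th cascade. It consists of the layers
\[
\text{head }0,\ \text{tail }0,\ \text{barrier }0,\ \text{head }1,\ \dots,\ \text{barrier }p-1,\ \text{head }p,\ \text{tail }p.
\]
On each of them $a$ is the constant determined by the following table.
\[
\begin{array}{l|l|l}
\text{layer}&\text{width}&\text{normalization}\\\hline
\text{head }k&\e\eta^{11}&\text{mass }M_k:=\lambda^2\e^{-1}\eta^{2k-10}\\
\text{tail }k&b_k:=2\kappa_k\,\e\eta^{9-2k}&\text{mass }\mu_k:=\eta M_k\\
\text{barrier }k&\e\eta^{11}&\text{resistance }r_k(\theta)+\eta
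\end{array}
\]
Between consecutive layers, and at both ends of the stack, we insert a \emph{ramp} of width $\e\eta^{21}$. On a ramp, $\log a$ passes between the neighbouring constants along a rescaled copy of a fixed smooth monotone step function, constant near its ends. \emph{Well} $k$ is the union of head $k$, tail $k$ and the three adjoining ramps. The components of the complement of the stacks are the \emph{leads}, and there $a=a_*$.

Until $\eta$ is fixed below, constants are independent of $\eta$, $\e$ and $\theta$. Since $k\le4$, the table yields the following facts for small $\eta$.
\begin{enumerate}
\item[(G1)] A stack has width $O(\e\eta)$, and the part outside its tails has length $O(\e\eta^{11})$. In a well, $a$ is nondecreasing from either end towards the head.
\item[(G2)] We have $\mu_kb_k=2\lambda^2\kappa_k$, $M_{k+1}=\eta\mu_k$ and $\mu_k\ge\lambda^2/(\e\eta)$. A barrier has mass $O(\e^2\eta^{21})$. Since $a\le\lambda^2\e^{-2}\eta^{-21}$, a ramp has mass $O(1/\e)$. Hence the part of a stack to the right of tail $k$ has mass $O(\eta\mu_k)$.
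\item[(G3)] A head, its tail and the ramp between them have resistance $O(\e^3\eta^3)$. A ramp next to a barrier has resistance $O(\eta^{10})$, and a ramp next to a lead has resistance $O(\e\eta^{21})$.
\end{enumerate}
In a given stack, let $w_k$ and $v_k$ be the values of $w$ and $v$ at the centre of head $k$, and let $S_k$ be the mean of $S$ over that head.

\begin{lemma}\label{lem:limit}
Consider a sequence of solutions of \eqref{rel} along which $\eta\to0$, while $\e\in(0,1]$, $\theta\in\Theta$ and $S\in X$ vary arbitrarily. Suppose that $\|S\|\le R$ and $\|w\|\le B+1$. Then in each stack, for $0\le k<p$,
\begin{gather}
w_{k+1}=w_k-\kappa_k(e^{w_k}-1)+S_{k+1}-S_k+o(1),\label{lim1}\\
\int_{\text{\rm barrier }k}\frac{e^{-w}}a\,dx=r_k(\theta)\,e^{-(w_k+w_{k+1})/2}+o(1).\label{lim2}
\end{gather}
Moreover, $w_0=o(1)$ in each stack, and $\|w\|\le B+o(1)$.
\end{lemma}

\begin{proof}
Set $\Lambda=1+\|v\|$. By hypothesis, $\psi$ is bounded above and away from zero, $|F'|\le c\Lambda a$ and $|v''|\le ca$. On any interval $I$, the integral $\int_IF/(\e^2a)\,dx=\int_I\psi'\,dx$ is bounded. So $|F|\le c\e^2/\res I$ somewhere in $I$, and
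\begin{equation}\label{flux}
\sup_I|F|\le c\Big(\frac{\e^2}{\res I}+\Lambda\mass I\Big).
\end{equation}

\emph{Step 1: $v$ is bounded.} The leads have lengths bounded below, and $|v''|\le c$ on them. Using also \eqref{flux} on subintervals of length comparable to $\e$, we get
\begin{equation}\label{onleads}
|v'|\le c\Lambda,\qquad|F|\le c\e\Lambda\qquad\text{on the leads.}
\end{equation}
Integrate the Poisson equation from the right end of a stack towards the left. By (G2), $|v'|\le c(\Lambda+M_0)$ on the stack and $|v'|\le c(\Lambda+\mu_k)$ on tail $k$. With (G1) this gives
\begin{equation}\label{varv}
\int_{\text{stack}\setminus\text{tails}}|v'|\,dx\le c\eta\Lambda,\qquad\int_{\text{stack}}|v'|\,dx\le c(1+\eta\Lambda).
\end{equation}
By \eqref{onleads}, the integral of $F'=a\psi(w+v-S)$ over the stack is $O(\e\Lambda)$, whereas that of $a\psi$ is at least $M_0/c$. Hence $|w+v-S|\le c\eta\Lambda$ at some point of the stack. By \eqref{varv}, $|v|\le c(1+\eta\Lambda)$ on all stacks. This bound extends to the leads, because $|v''|\le c$ there and $|v|\le R$ at the contacts. Thus $\Lambda\le c(1+\eta\Lambda)$, and $\Lambda$ is bounded.

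\emph{Step 2: the wells are rigid.} Split a well at the centre of its head. Let $H$ be one of the two parts and $y$ its outer endpoint. By the monotonicity in (G1), $|F(x)|\le|F(y)|+c|H|a(x)$ on $H$. Dividing by $\e^2a$ and integrating, we obtain
\[
\osc_H\psi\le\e^{-2}|F(y)|\res H+c\,\e^{-2}|H|^2.
\]
The last term is $O(\eta^2)$. If $y$ adjoins a barrier, then \eqref{flux} on that barrier gives $|F(y)|\le c\e^2/\eta$, and $\res H\le c\eta^3$ by (G3). If $y$ adjoins a lead, then $|F(y)|\le c\e$ and $\res H\le c\e\eta^3$. In both cases $\osc_H\psi=O(\eta^2)$. Therefore $w=w_k+o(1)$ uniformly on well $k$.

\emph{Step 3: the barriers.} On a barrier $a$ is constant, so $|\e^2\psi''|\le c$. Thus $\psi$ differs from its affine interpolant by $O(\eta^{22})$. Its end values are $e^{w_k/2}+o(1)$ and $e^{w_{k+1}/2}+o(1)$ by Step~2. Now \eqref{lim2} follows from the identity
\[
\int_0^1\big((1-t)\alpha+t\beta\big)^{-2}dt=(\alpha\beta)^{-1},\qquad\alpha,\beta>0.
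\]

\emph{Step 4: the recursion.} Integrate the equation for $F$ over well $k$ and divide by $M_k$. The boundary terms are $O(1/\eta)=O(\eta M_k)$ by Step~2. The part of the well outside the head has mass $O(\eta M_k)$. On the head, $v=v_k+o(1)$ by \eqref{varv}. Hence
\begin{equation}\label{bal}
w_k+v_k-S_k=o(1).
\end{equation}
The Poisson equation and \eqref{onleads} give $\int_{\text{stack}}a(e^w-1)\,dx=O(1)$. Head $0$ carries all but a fraction $O(\eta)$ of the mass of the stack, and $M_0\to\infty$. Thus $w_0=o(1)$.

Write tail $k$ as $(z-b_k,z)$. By (G2) and \eqref{onleads}, $v'(z)=O(\eta\mu_k)$. So on this tail
\[
\lambda^2v'(x)=O(\eta\mu_k)+\frac{\mu_k}{b_k}\big(e^{w_k}-1+o(1)\big)(z-x).
\]
Since $\mu_kb_k=2\lambda^2\kappa_k$, integration yields
\begin{equation}\label{dipole}
v(x)-v(z-b_k)=\kappa_k(e^{w_k}-1)\Big(1-\frac{(z-x)^2}{b_k^2}\Big)+o(1).
\end{equation}
By \eqref{varv}, the other layers contribute $o(1)$ to the variation of $v$. Therefore $v_{k+1}-v_k=\kappa_k(e^{w_k}-1)+o(1)$, and \eqref{bal} gives \eqref{lim1}.

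\emph{Step 5: the improved bound.} We have $|v_0|\le R+o(1)$ and $|S_{k+1}-S_k|\le2R$. By \eqref{lim1}, \eqref{varv}, \eqref{dipole} and the definition of $A$, it follows that $|v|\le R+A+o(1)$ on all stacks. On a lead $I$ we have $-\lambda^2v''\ge-a_*$, and the Dirichlet Green function of $-d^2/dx^2$ is at most $|I|$. So \eqref{short} gives $v\ge-R-A-1-o(1)$ on $[0,1]$. By \eqref{maxw}, $w\le2R+A+1+o(1)$. Using the Green function once more, we get $v\le R+A+e^{2R+A+1}+o(1)$. Now \eqref{maxw} gives $\|w\|\le B+o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
We first claim that, for small $\eta$,
\begin{equation}\label{apriori}
\|w\|<B+1\qquad\text{for all }\e\in(0,1],\ \theta\in\Theta\text{ and }S\in X\text{ with }\|S\|\le R.
\end{equation}
Suppose that this fails along a sequence $\eta\to0$. By Lemma~\ref{lem:sub}, the solution of \eqref{rel} with datum $tS$ depends continuously on $t\in[0,1]$, and it vanishes at $t=0$. For each member of the sequence we can therefore choose $t$ with $\|w\|=B+1$. This contradicts the last assertion of Lemma~\ref{lem:limit}.

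Now let $C_{\e,\theta}$ be given by \eqref{Ca}, and consider a state with $|U|\le R$. Then $\|S\|\le R$, so \eqref{apriori} applies. Since $\res(0,1)\ge r_*$, we get $|J|\le\bar J$. By (G3), $S$ varies by $O(\eta^3)$ over each well. By \eqref{lead}, its total variation over the leads is less than $\delta/2$.

Suppose that (ii) fails for such states along a sequence $\eta\to0$. Pass to a subsequence on which $\theta\to\theta^*$, $J\to J^*$, all $w_k$ converge, and the increments of $S$ across the barriers converge to numbers $s_k$. Then $S_{k+1}-S_k\to s_k$. By Lemma~\ref{lem:limit} and $S'=Je^{-w}/a$, the limits satisfy \eqref{casc} for $J^*$ and $\theta^*$. Let $U^*$ be the sum of the $s_k$ over all stacks. Then $(U^*,J^*)$ is an operating point, $|U^*|\le R$ because $S$ is monotone, and $|U-U^*|\le\delta/2+o(1)$. This is a contradiction. We can thus fix one $\eta>0$ for which (ii) holds for all $\e$ and $\theta$.

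It remains to check (i). The parameter $\theta$ affects only the values of $a$ on the barriers and on the adjoining ramps, and $\log a$ depends continuously on $\theta$ together with all its derivatives. Hence so does $C_{\e,\theta}$. With $\eta$ fixed, $a\le c\e^{-2}$ and $|\log a|\le cL_\e$. On the ramps, whose total length is $O(\e)$, the $i$-th derivative of $\log a$ is $O(L_\e\e^{-i})$ for $i\le5$. Since $V_a=-\LL\log a$, we obtain $|C_{\e,\theta}|\le cL_\e^2\e^{-2}$ and $|C_{\e,\theta}'|\le cL_\e^2\e^{-3}$ there. On the other layers $C_{\e,\theta}=a$ is constant, and on the leads it is bounded together with its derivative. This proves \eqref{cost}.
\end{proof}

\section{}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:unif}]
Constants depend only on $R$, $\lambda$ and $n_D$. We may assume $U\ne0$ and $\omega_0\le1$, so that $\e^2K\le1$. Write $J^0=J^0(U;C)$. Lemma~\ref{lem:comp}, applied in both directions, gives
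\begin{equation}\label{ratio}
|\log(J/J^0)|\le2\|Q\|.
\end{equation}
We show that either $\|Q\|$ is small or both currents are small.

\emph{Step 1: the field.} Since $V''\le K/\lambda^2$, the function $\underline u=-V-R-\e^2K/(2\lambda^2)$ satisfies $\LL\underline u\le S-V$. By comparison, $u\ge-V-c$. At an interior minimum of $V$ we have $n\le C\le K$, and at the contacts $V$ is bounded. Hence
\begin{equation}\label{minV}
\min V\ge-\log K-c.
\end{equation}
It follows that $u\le\max(S-V)\le\log K+c$. Thus $\|V''\|\le cK$, and also $\|V'\|\le cK$ and $H:=\osc V\le cK$. By interpolation,
\begin{equation}\label{field}
\|V'\|\le c\,(H+\sqrt{KH})\le c\sqrt{KH}.
\end{equation}

\emph{Step 2: a barrier estimate.} Let $W$ be continuously differentiable, $d:=\|S-V-W\|$ and $E:=\e\|W'\|$. For $x_0\in[0,1]$, the functions
\[
u_\pm(x)=W(x_0)\pm\Big(d+\frac E2+\frac{E^2}4+E\sqrt{1+(x-x_0)^2/\e^2}\Big)
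\]
satisfy $\e|u_\pm'|\le E$ and $\e^2|u_\pm''|\le E$. Therefore $\LL u_-\le S-V\le\LL u_+$, and also $u_-\le S-V\le u_+$. Comparison and evaluation at $x_0$ give
\begin{equation}\label{barrier}
\|u-W\|\le d+\tfrac32E+\tfrac14E^2.
\end{equation}
With $W=-V$ and \eqref{field}, this yields
\begin{equation}\label{uV}
\|u+V\|\le c\,(1+\e^2KH).
\end{equation}

\emph{Step 3: the case $H\le10L_\e$.} Here $\e\|V'\|\le c\omega$ and $\|u+V\|\le c$. Hence
\[
|S'|=\frac{|U|e^{-u}}{\int_0^1e^{-u}dx}\le\frac{c\,e^V}{\int_0^1e^Vdx}\le c\,(1+\|V'\|).
\]
We apply \eqref{barrier} with $W=S-V$, for which $d=0$ and $E\le c\omega$. This gives $\|Q\|\le c\omega$, and \eqref{ratio} implies $|J-J^0|\le c\omega|J|$.

\emph{Step 4: the case $H>10L_\e$.} If $\omega_0$ is small, \eqref{uV} bounds both $\|u+V\|$ and $\|Q\|$ by $c+H/10$. By \eqref{minV} and $\|V'\|\le cK$, we have $V\ge H-\log K-c$ on an interval of length $1/(cK)$. Thus $\int_0^1e^{-u}dx\ge e^{9H/10}/(cK^2)$, and $|J|\le cK^2e^{-9H/10}$. With \eqref{ratio} we conclude that
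\[
|J|+|J^0|\le cK^2e^{-7H/10}\le c\,\e^{-4}\e^7\le c\,\e.\qedhere
\]
\end{proof}

\end{document}
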